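# Sharp Limits on Learning Value-Gradients with a Smooth Value Function when Optimal Trajectories Tie

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-gradient learning tries to make the gradient $G$ of a smooth value function agree with a target gradient $G'$ generated by its greedy policy. We determine how nearly this can be done throughout a region of state space, for deterministic, fixed-horizon, continuous-time problems with bounded actions, dynamics affine in the action, and a smooth greedy policy.

Suppose some state in the region has exactly two optimal trajectories, with different first actions. Then, without bootstrapping, every smooth value function satisfies

$$(\text{mean-square value-gradient error})\times(\text{mean regret})\ \ge\ c>0,$$

where $c$ does not depend on the function approximator. The error therefore cannot approach zero, and it must tend to infinity as the policy approaches optimality. In contrast, the error in the values can always be sent to zero together with the regret.

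The bound is extended to other $L^p$ norms, to ties of higher order in fully actuated problems, and, when $p$ exceeds the state dimension, to bootstrapping. Explicit examples attain its exponents. One of them shows that bootstrapping can keep the error bounded while the regret vanishes. All errors here are averaged over a fixed region of states, rather than along one trajectory.

## 1. Introduction

Fairbank (2008) argues that value-function methods in control are really trying to learn value-gradients. He proves that a greedy trajectory on which $G=G'$ is locally extremal, and observes that $G=G'$ everywhere is the differentiated Bellman equation (his Eq. 11). On this basis, value-gradient learning (VGL) is presented as an idealisation of value-learning (VL), with an equivalent objective. He also shows that one VGL update is exactly gradient ascent on the total reward. To make that gradient exist everywhere, he passes to continuous time, where a smooth value function has a smooth greedy policy (his Section 2.2).

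A natural improvement would be that, in this formulation, a sufficiently flexible function approximator can bring $G$ close to $G'$ over a whole region of states. The optimal value function $V^*$ may have kinks, but its gradient can still be approximated in mean square by smooth gradients.

We show that this improvement fails, and by how much. The obstacle lies in the target $G'$. If the agent should go left from some states and right from their neighbours, then a smooth policy must hesitate somewhere in between, and hesitating loses a fixed amount of reward. A better policy hesitates on a thinner set, so its return has a steeper valley there. The value function cannot copy this valley, because doing so changes the greedy policy and moves the target.

Write $E_p$ for the $L^p$ norm of $G'-G$, $\rho$ for the integrated regret, and $\bar\lambda$ for the bootstrapping rate, with $\bar\lambda=0$ meaning no bootstrapping. At a tie of order $k$, where a choice between two trajectories has $k=1$, Section 2 proves

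$$E_p\,\big(\rho^{1/k-1/p}+\bar\lambda\big)\ \ge\ c. \tag{1}$$

This holds for $p>k$ and for $p=k=1$. Ties with $k\ge2$ are assumed fully actuated. For $\bar\lambda>0$ we also require that $p$ exceed the state dimension, or that both equal 1.

Section 3 shows by examples that the exponent of $\rho$, the threshold $p>k$ and the term $\bar\lambda$ cannot be improved. Section 4 draws consequences for VL, residual gradients and the variance of the weight update. Section 5 concludes.

VGL develops the Dual Heuristic Programming of Werbos (1998), and its smooth greedy policy is that of Doya (2000). The optimality and equivalence theorems were extended by Fairbank and Alonso (2011) and Fairbank, Alonso and Prokhorov (2013). The divergence examples of Fairbank and Alonso (2012) concern particular updates with particular approximators, on a problem where $G=G'$ is attainable. Our bound concerns the objective itself, so it applies to every update and every smooth approximator.

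Topological obstructions to continuous feedback are classical (Sontag, 1999). Kunisch and Vásquez-Varas (2023) prove that smooth feedback can nevertheless be near-optimal on average, and our Proposition 8 adapts their argument. Large gradients of the return have been traced to chaotic or stiff dynamics (Parmas et al., 2018; Suh et al., 2022; Wang, Herbert and Gao, 2023). Here they are forced on every near-optimal smooth policy, even for the dynamics $\dot x=a$.

The closest lower bounds we know concern conservation laws. Chaumet and Giesselmann (2022) show that smoothing a Burgers shock produces a large residual, for stationary profiles and certain moving ones. Esteve-Yagüe, Tsai and Osher (2026) show that residual minimisation can fail to recover a stationary shock. Such residuals correspond formally to one dimension and $\bar\lambda\to\infty$. For finite $\bar\lambda$, the target depends on the whole future trajectory. We also allow any dimension, and assume nothing about the shape of the value function or its closeness to $V^*$.

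### 1.1 Problem Notation and Definitions

**Model.** A state is $z=(t,x)$, with $0<t\le T$ and $x\in\mathbb R^n$. Episodes end at time $T$ with a final reward $\varphi(x)$. The dynamics and reward rate are

$$\dot x=f(z,a)=f_0(z)+f_1(z)a,\qquad r(z,a)=r_0(z)+r_1(z)\cdot a-L(a).$$

The functions $f_0,f_1,r_0,r_1,\varphi$ are smooth, and the model is defined for all real $t$. We assume that trajectories from a bounded set of states stay in a bounded set up to time $T$.

Actions lie in a compact convex set $A$. The action-cost $L$ is continuous and strictly convex on $A$. Its gradient is a smooth diffeomorphism from the interior of $A$ onto the whole Euclidean space, with inverse $g$. The choice in Fairbank (2008) is $A=[-1,1]$, with $g$ a rescaled $\tanh$. We define

$$H(z,\psi)=\max_{a\in A}\{r(z,a)+\psi\cdot f(z,a)\}.$$

The maximum is attained only at $\hat a(z,\psi)=g(r_1+f_1^T\psi)$.

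**Value Function and Greedy Policy.** A value function is any smooth $V$ on $(0,T]\times\mathbb R^n$. Its value-gradient is $G=\nabla V$, where $\nabla$ differentiates in $x$. Its greedy policy is $\pi(z)=\hat a(z,G(z))$. For any smooth policy, $R^\pi(z)$ is the total reward from $z$, and the *loss* is $D=V^*-R^\pi\ge0$.

**Targets.** For $\bar\lambda\ge0$, the target $V'$ satisfies, along greedy trajectories,

$$\frac{dV'}{dt}=-r+\bar\lambda(V'-V),\qquad V'(T,\cdot)=\varphi. \tag{2}$$

The target value-gradient is $G'=\nabla V'$. We write $u=V'-V$, so that $G'-G=\nabla u$. When $\bar\lambda=0$ we have $V'=R^\pi$.

**Error and Regret.** Fix a region $S=[t_1,T]\times\mathcal X$, where $0<t_1<T$ and $\mathcal X$ is a closed ball. Define

$$E_p=\|G'-G\|_{L^p(S)},\qquad \rho=\int_S D\,dz.$$

Our lower bounds carry over to any sampling density bounded below on $S$, and to any uniformly positive definite weighting matrix $\Omega$. Including the time derivative in the gradients could only increase $E_p$. The letters $c$ and $C$ denote positive constants independent of $V$ and $\bar\lambda$.

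**Open-Loop Reward.** A *control* is a measurable map $\mathbf a:[0,1]\to A$. From $z=(t,x)$, it applies the action $\mathbf a(\sigma)$ at time $t+\sigma(T-t)$. Its total reward is $J(z,\mathbf a)$, and $V^*=\sup_{\mathbf a}J$. The following standard facts are proved in Appendix A.

**Lemma 1** *(i) $J$ is smooth in $z$, with derivatives locally bounded uniformly in $\mathbf a$. Hence $V^*$ is locally Lipschitz and locally semiconvex.*

*(ii) Optimal controls exist. Suppose $z_i\to z$, with $t<T$, and $V^*(z_i)-J(z_i,\mathbf a_i)\to0$. Then along a subsequence $\nabla_zJ(z_i,\mathbf a_i)\to\nabla_zJ(z,\mathbf a)$, for some $\mathbf a$ optimal at $z$.*

*(iii) An optimal control is smooth, and its state and costate solve Hamilton's equations for $H$. If $\psi$ is the initial costate, then the first action is $\hat a(z,\psi)$, and $\nabla_zJ=(-H(z,\psi),\psi)$.*

**Ties.** Let

$$\Gamma(z)=\{\nabla_zJ(z,\mathbf a):\mathbf a\text{ is optimal at }z\}\subset\mathbb R^{n+1}.$$

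A state $z_0=(t_0,x_0)$ with $t_0<T$ is a *tie* if two of its optimal controls have different first actions. Its *order* $k\ge1$ is the dimension of the affine hull of $\Gamma(z_0)$. A tie with exactly two optimal controls has order 1.

We say that $S$ *encloses* $z_0$ if $t_1<t_0$ and all trajectories from some neighbourhood of $z_0$ stay in $S$. Every sufficiently large region does so.

#### 1.1.1 Example - Escape Problem

In this problem the agent is paid for moving away from the origin, in any direction. Fix $1\le k\le n$, and write $x=(x',x'')$ with $x'\in\mathbb R^k$. Let $A$ be the unit ball of $\mathbb R^n$, and take $T=3$, $f=a$ and $r=-L$, with

$$L(a)=\int_0^{|a|}\operatorname{artanh}\sigma\,d\sigma,\qquad \varphi(x)=\int_0^{|x'|}\operatorname{artanh}v(y)\,dy,\qquad v(y)=\frac{y}{2\sqrt{1+y^2}}.$$

Define $s(y)=3-2\sqrt{1+y^2}$, so that $y=v(y)(3-s(y))$. For $y\ge0$ we have $0\le v<\frac12$, $v'>0$ and $s'=-4v$.

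The costate is constant along an optimal trajectory. So if that trajectory ends at $x'=y\omega$, with $|\omega|=1$, it keeps $x''$ fixed and has

$$x'(t)=v(y)\,(t-s(y))\,\omega. \tag{3}$$

If $y>0$, it cannot start at a time $t<s(y)$, since heading for $-y\omega$ would earn the same final reward at lower speed. The function $y\mapsto v(y)(t-s(y))$ is strictly increasing where it is positive. Hence the optimal trajectory is unique when $x'\ne0$ or $t\ge1$.

Now take $x'=0$ and $t<1$. The reward for moving uniformly out to radius $y$ has derivative

$$\operatorname{artanh}\frac{y}{3-s(y)}-\operatorname{artanh}\frac{y}{3-t},$$

which is positive while $y>0$ and $s(y)>t$. The optimal trajectories are therefore those with $s(y)=t$, in every direction $\omega$. These states are ties of order $k$.

## 2. A Lower Bound on the Value-Gradient Error

Throughout this section, $z_0$ is a tie of order $k$ enclosed by $S$. If $k\ge2$, we assume it is *fully actuated*, meaning that $f_1(z_0)$ has rank $n$. The exponent satisfies $k<p\le\infty$ or $p=k=1$.

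### 2.1 Unavoidable Loss near a Tie

We first cut a neighbourhood of $z_0$ into $k$-dimensional slices within which the agent can move.

Let $a_0$ be one optimal first action at $z_0$. For $q=(q_0,\psi)$, put $P_1q=q_0+\psi\cdot f(z_0,a_0)$. For $q\in\Gamma(z_0)$, Lemma 1 gives

$$P_1q+r(z_0,a_0)=r(z_0,a_0)+\psi\cdot f(z_0,a_0)-H(z_0,\psi)\le0,$$

with equality exactly when $\hat a(z_0,\psi)=a_0$. So $P_1$ is not constant on $\Gamma(z_0)$.

Consider the vectors parallel to the affine hull of $\Gamma(z_0)$ on which $P_1$ vanishes. They form a space of dimension $k-1$, which projects injectively onto the $\psi$ coordinates. Let the columns of $N$ be a basis of this projection, and let the columns of $N'$ complete them to a basis of $\mathbb R^n$. Then

$$Pq=(P_1q,\ N^T\psi)$$

is injective on the affine hull of $\Gamma(z_0)$.

Take coordinates $\theta=(\tau,y)\in\mathbb R\times\mathbb R^{k-1}$ and $\xi\in\mathbb R^{n+1-k}$, and define a chart $\Psi$ as follows.

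- For $k=1$, $\Psi(\tau,\xi)$ is the state at time $t_0+\tau$ on the trajectory through $(t_0,x_0+\xi)$ with constant action $a_0$.
- For $k\ge2$, $\Psi(\theta,\xi)=(t_0+\tau,\ x_0+\tau f(z_0,a_0)+Ny+N'\xi)$.

In both cases $\Psi$ is a local diffeomorphism, and $(\partial_\theta\Psi(0))^T=P$. Near the origin, every *segment*

$$\gamma(\sigma)=\Psi(\theta+\sigma(1,\omega),\xi),\qquad \omega\in\mathbb R^{k-1},\ |\omega|\le1, \tag{4}$$

is a trajectory of the model. For $k=1$ this holds by definition. For $k\ge2$ it holds once $N$ is scaled small enough, because $f_1(z_0)$ is onto and $a_0$ is interior to $A$.

Fix $\ell>0$ so small that these properties hold on $\{|\theta|\le3\ell,\ |\xi|\le\ell\}$, and call the image of this set $U$. We also require that $U$ lie before time $T$, and that all trajectories from $U$ stay in $S$. Write $\rho_U=\int_UD\le\rho$.

**Lemma 2** *There are $b>0$ and $0<\eta\le\ell$ such that, for every smooth policy and every $|\xi|\le\eta$,*

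$$\max_{|\theta|\le\ell}D(\Psi(\theta,\xi))\ge b.$$

The use of a fixed-point theorem here follows the classical arguments against continuous nearest-point selections (Klee, 1961; see also Kainen, Kůrková and Vogt, 1999).

Proof: Choose $q^1,q^2\in\Gamma(z_0)$ with different first actions, and let $\bar q$ be their midpoint. Then $\bar q\notin\Gamma(z_0)$. Otherwise $H(z_0,\bar\psi)$ would be the average of $H(z_0,\psi^1)$ and $H(z_0,\psi^2)$, and $\hat a(z_0,\bar\psi)$ would be the maximiser for both $\psi^1$ and $\psi^2$.

Suppose the lemma fails. Then there are policies $\pi_i$ and points $\xi_i\to0$ such that $\pi_i$ loses at most $1/i$ from every $\Psi(\theta,\xi_i)$ with $|\theta|\le\ell$. Let $\mathbf a_i(\theta)$ be the control that $\pi_i$ generates from this state. It is continuous in $\theta$ in the uniform norm.

Write $j(\theta,\xi,\mathbf a)=J(\Psi(\theta,\xi),\mathbf a)$, and let $M>0$ bound the norm of its Hessian in $\theta$. Define the continuous vector field

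$$F_i(\theta)=(\nabla_\theta j)(\theta,\xi_i,\mathbf a_i(\theta))-P\bar q+2M\theta.$$

Apply Brouwer's theorem to the map sending $\theta$ to the projection of $\theta-F_i(\theta)$ onto the ball $|\theta|\le\ell$. Its fixed point $\theta_i$ satisfies $F_i(\theta_i)\cdot\theta_i\le0$. If $\theta_i$ is interior, then $F_i(\theta_i)=0$.

By Lemma 1(ii), along a subsequence $\theta_i\to\theta^*$, and the first term of $F_i(\theta_i)$ tends to $d=\nabla_\theta j(\theta^*,0,\mathbf a^*)$, where $\mathbf a^*$ is optimal at $\Psi(\theta^*,0)$. Put $w(\theta)=V^*(\Psi(\theta,0))$. Using first the control $\mathbf a^*$, and then averaging over the controls that give $q^1$ and $q^2$, we get

$$w(0)\ge w(\theta^*)-d\cdot\theta^*-\tfrac M2|\theta^*|^2,\qquad w(\theta^*)\ge w(0)+P\bar q\cdot\theta^*-\tfrac M2|\theta^*|^2.$$

Adding these gives $(d-P\bar q)\cdot\theta^*\ge-M|\theta^*|^2$. Hence

$$0\ge\lim F_i(\theta_i)\cdot\theta_i\ge M|\theta^*|^2,$$

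and so $\theta^*=0$.

Thus $\theta_i$ is eventually interior, and $d=P\bar q$. Also $d=Pq^*$, where $q^*=\nabla_zJ(z_0,\mathbf a^*)\in\Gamma(z_0)$. Injectivity of $P$ gives $\bar q=q^*\in\Gamma(z_0)$, a contradiction. ∎

### 2.2 From Loss to Value-Gradient Error

A thin valley in $R^\pi$ makes $\nabla R^\pi$ large. We need the stronger fact that $G$ cannot cancel it, and this is where greediness is used. Put

$$\mu=\bar\lambda\int_{t_1}^T\operatorname{osc}u(s)\,ds,\qquad \operatorname{osc}u(s)=\max_{\mathcal X}u(s,\cdot)-\min_{\mathcal X}u(s,\cdot).$$

**Lemma 3** *Let $\pi$ be greedy on $V$. Let $z_s$, $t\le s\le t'$, be any trajectory starting in $U$, with arbitrary actions $a_s$. Then*

$$\int_t^{t'}r(z_s,a_s)\,ds+R^\pi(z_{t'})-R^\pi(z_t)\ \le\ C\int_t^{t'}|G'-G|(z_s)\,ds+\mu.$$

Proof: Let $\bar u(s)=\min_{\mathcal X}u(s,\cdot)$ and $W(s,x)=V'(s,x)+\bar\lambda\int_s^T\bar u$. Eq. 2 says that $\partial_tV'=\bar\lambda u-r(\pi)-f(\pi)\cdot G'$. So along the given trajectory,

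$$
\begin{aligned}
\frac{dW}{ds}+r(a_s)={}&\bar\lambda(u-\bar u)+\big(f(a_s)-f(\pi)\big)\cdot(G'-G)\\
&+\big[r(a_s)+f(a_s)\cdot G\big]-\big[r(\pi)+f(\pi)\cdot G\big].
\end{aligned}
$$

The second line is at most zero, since $\pi$ is greedy. The first line is at most $\bar\lambda\operatorname{osc}u+C|G'-G|$.

On a greedy trajectory only the term $\bar\lambda(u-\bar u)$ remains. Integrating it to time $T$ gives

$$0\le(R^\pi-W)(z_s)\le\bar\lambda\int_s^T\operatorname{osc}u.$$

Integrate the bound on $dW/ds+r$ from $t$ to $t'$, and apply this last estimate at the two endpoints. ∎

The next lemma averages over a cone, as in the usual proof of Morrey's inequality. It needs control of $D$ only in the forward direction.

**Lemma 4** *For each $C_0$ there are $\varepsilon_0,c>0$ with the following property. Suppose a smooth policy has $\rho_U\le\varepsilon_0$, and a continuous function $F\ge0$ satisfies*

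$$D(\gamma(0))\le D(\gamma(\sigma))+C_0\sigma+C_0\int_0^\sigma F(\gamma(s))\,ds+b/4 \tag{5}$$

*for every segment of Eq. 4 with $|\theta|,|\xi|\le\ell$ and $0\le\sigma\le\ell$. Then $\|F\|_{L^p(U)}\,\rho_U^{1/k-1/p}\ge c$.*

Proof: Fix $|\xi|\le\eta$, and let $D_\xi,F_\xi$ be the restrictions to that slice. By Lemma 2, some $|\theta|\le\ell$ has $D_\xi(\theta)\ge b$. For $0<h\le\ell$, average Eq. 5 over $\sigma\in[h/2,h]$ and $|\omega|\le1$.

The endpoint $\theta+\sigma(1,\omega)$ has density at most $Ch^{-k}$. The average of the integral term is at most

$$C\int_0^hs^{1-k}\int_{|y|\le s}F_\xi(\theta+(s,y))\,dy\,ds\ \le\ Ch^{1-k/p}\|F_\xi\|_p.$$

This last step is Hölder's inequality, and it uses $p>k$ or $p=k=1$. Hence

$$\tfrac34b\le C\big(h^{-k}\|D_\xi\|_1+h+h^{1-k/p}\|F_\xi\|_p\big).$$

Averaging over $|\xi|\le\eta$ gives

$$\tfrac34b\le C_1\big(h^{-k}\rho_U+h+h^{1-k/p}\|F\|_{L^p(U)}\big).$$

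Choose $h_0\le\ell$ with $C_1h_0\le b/4$, and define $\varepsilon_0$ by $C_1h_0^{-k}\varepsilon_0=b/4$. Lemma 2 and continuity give $\rho_U>0$, so we may take $h=h_0(\rho_U/\varepsilon_0)^{1/k}$. The first two terms then total at most $b/2$, and the result follows. ∎

**Theorem 5** *Let $S$ enclose a tie of order $k$, fully actuated if $k\ge2$. Let $k<p\le\infty$ or $p=k=1$. There is $c>0$, depending only on the problem, the tie, $S$ and $p$, such that every smooth value function satisfies the following.*

*(a) If $\bar\lambda=0$, then $E_p\,\rho^{1/k-1/p}\ge c$.*

*(b) If also $p>n$ or $p=n=1$, then $E_p\,(\rho^{1/k-1/p}+\bar\lambda)\ge c$ for every $\bar\lambda\ge0$.*

Proof: The function $V^*$ is Lipschitz on $S$ and $r$ is bounded there. So when $\mu\le b/4$, Lemma 3 gives Eq. 5 with $F=|G'-G|$ and a fixed $C_0$. Let $\varepsilon_0$ be the corresponding constant of Lemma 4, and put

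$$\mu_0=\min\{b/4,\ \varepsilon_0/(4|U|)\}.$$

There are three cases.

*Case 1: $\mu>\mu_0$.* This cannot happen in (a). In (b), Morrey's inequality on the ball gives $\operatorname{osc}u(s)\le C\|\nabla u(s,\cdot)\|_{L^p(\mathcal X)}$; for $p=n=1$ this is the fundamental theorem of calculus. So $\mu\le C\bar\lambda E_p$, and $\bar\lambda E_p\ge c$.

*Case 2: $\mu\le\mu_0$ and $\rho_U\le\varepsilon_0$.* Lemma 4 applies, and $\rho\ge\rho_U$.

*Case 3: $\mu\le\mu_0$ and $\rho_U>\varepsilon_0$.* The reward of a fixed action schedule $[t_1,T]\to A$ is continuous in the start state, as is $V^*$. By compactness, there are finitely many schedules such that, from each $z\in U$, one of them is within $\mu_0$ of optimal. They do not depend on $V$.

Following that schedule, Lemma 3 with $t'=T$ gives

$$D(z)\le2\mu_0+C\int_t^T|G'-G|(z_s)\,ds.$$

For each schedule, the flow from time $t$ to time $s$ is injective, with Jacobian bounded below. Integrating over $U$ and summing over the schedules gives $\rho_U\le\varepsilon_0/2+CE_1$. Thus $E_1\ge c$, and so $E_p\ge c$. Since $\rho>\varepsilon_0$, the claimed product is bounded below. ∎

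**Remark:** For $k=1$ and $p=2$, part (a) reads $E_2^2\,\rho\ge c$, in any dimension and with no assumption on actuation. Since $\rho$ is bounded above, the theorem also gives $E_p\ge c/(1+\bar\lambda)$ wherever it applies, however poor the policy is.

## 3. Value Functions that Attain the Bound

In this section $S$ is any fixed region enclosing a tie of the problem considered. Constants are also independent of the width $\delta\in(0,1]$.

### 3.1 Dependence on the Regret

**Theorem 6** *For every $1\le k\le n$, the Escape Problem has smooth value functions $V_\delta$ such that, for all $1\le p\le\infty$ and $\bar\lambda\ge0$,*

$$\rho\le C\delta^k,\qquad E_p\le C\delta^{k/p-1},\qquad \|G-\nabla V^*\|_{L^p(S)}\le C\delta^{k/p}.$$

*If $k\ge2$, there is also a family with $\rho\to0$ and $E_k\to0$.*

Thus the exponent in Theorem 5(a) is attained, and there is no positive lower bound on $E_p$ outside the stated range of $p$.

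Proof: We specify the trajectories first, and recover $V$ from them. Each trajectory waits near $x'=0$ until about time $s(y)$, and then joins the optimal line of Eq. 3.

*The trajectories.* Let $m_1$ be smooth, convex and nondecreasing, with $m_1(\tau)=\frac12$ for $\tau\le0$ and $m_1(\tau)=\tau$ for $\tau\ge1$. Put $m(\tau)=\delta\,m_1(\tau/\delta)$. The trajectory labelled $y\omega$ keeps $x''$ fixed and has $x'=X(t,y)\,\omega$, where

$$X(t,y)=v(y)\,m(t-s(y)),\qquad X_y=v'm+v|s'|m'>0. \tag{6}$$

Since $X(3,y)=y$ and $X_y$ is nondecreasing in $t$, we have $X_y\le1$.

The ratio $X/y$ is a smooth positive function of $(t,y^2)$, and $X\to\infty$ as $y\to\infty$. So $y\omega\mapsto X\omega$ is a diffeomorphism of $\mathbb R^k$ at each time. The trajectories therefore define a smooth radial policy $\pi$, with speed $vm'<\frac12$.

The field $G=g^{-1}(\pi)$ is smooth and radial. Hence it is the gradient of a smooth radial function $V_\delta$, unique up to a function of time. The policy $\pi$ is greedy on $V_\delta$.

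*The strip.* Call $\{t-s(y)<\delta\}$ the *strip*. A trajectory outside the strip stays outside and is optimal. There $R^\pi=V^*$, and $\nabla R^\pi=G$ by Lemma 1(iii). Choose the free function of time so that $V_\delta=R^\pi$ outside the strip. Then $u=0$ there, for every $\bar\lambda$.

Inside the strip, $|x'|\le\delta/2$ and $y<\sqrt3$. So its intersection with $S$ has volume at most $C\delta^k$. Since $D$, $G$ and $\nabla V^*$ are bounded, the first and third estimates follow.

*The error.* Let $u_x$, $G$ and $\pi$ now denote radial components. Differentiating Eq. 2 radially, and using $\nabla L(\pi)=G$, gives

$$\frac{du_x}{dt}=(\bar\lambda-\pi_x)u_x-\frac{dG}{dt}$$

along trajectories. Also $\partial_tX_y=\pi_xX_y$, and $u_x=0$ at time 3. Therefore

$$u_xX_y\big|_{(t,y)}=\int_t^3e^{-\bar\lambda(\sigma-t)}X_y(\sigma,y)\,\frac{dG}{d\sigma}\,d\sigma. \tag{7}$$

Along a trajectory, $G=\operatorname{artanh}(vm')$ is nondecreasing and lies in $[0,1]$. Hence $|u_x|\le1/X_y$. In the strip, $X_y\ge v'm\ge\delta/32$. This proves the second estimate.

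*The case $p=k\ge2$.* Take $m_1$ smooth and convex, with $m_1(\tau)=e^\tau/4$ for $\tau\le0$ and $m_1(\tau)=\tau$ for $\tau\ge1$. Everything up to $|u_x|\le1/X_y$ is unchanged. Now $m'/m\ge1/(4\delta)$ in the strip, so

$$E_k^k\le C\iint_{\text{strip}}\Big(\frac X{X_y}\Big)^{k-1}dy\,dt\le C\int_0^{\sqrt3}\Big(\frac{v'}v+\frac{|s'|}{4\delta}\Big)^{1-k}dy.$$

This tends to zero by dominated convergence. ∎

**Remark:** Take $k=1$ and $\bar\lambda=0$. Then $G$ converges in mean square to the true optimal value-gradient, while $E_2\to\infty$ by Theorem 5. The divergence comes entirely from the target.

### 3.2 Dependence on Bootstrapping

The term $\bar\lambda$ in Eq. 1 leaves room for bootstrapping to keep the error bounded. This can really happen.

Take the Escape Problem with $n=k=1$, and add a passive coordinate $\chi$ with $\dot\chi=x^2$. It affects no reward, so the optimal controls are unchanged and the ties still have order 1.

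**Theorem 7** *In this two-dimensional problem, for every $0<\bar\lambda\le1$ and $0<\delta\le1$, there is a smooth value function with $\rho\le C\delta$ and $E_\infty\le C/\bar\lambda$. Consequently, for each $2<p\le\infty$, uniformly in $0<\varepsilon\le1$ and $0\le\bar\lambda\le1$,*

$$\frac{c}{\varepsilon^{1-1/p}+\bar\lambda}\ \le\ \inf\{E_p:\rho\le\varepsilon\}\ \le\ \frac{C}{\varepsilon^{1-1/p}+\bar\lambda}.$$

Proof: We add a term to the value function that leaves the policy unchanged, but makes the target almost independent of how long the agent waits.

Let $V_\delta$ be the first family of Theorem 6, with target $V'_\delta$. For a smooth $K(t)$ with $K(3)=0$, set

$$V=V_\delta+(K-\dot K/\bar\lambda)\,\chi.$$

The greedy policy is unchanged, so $\rho\le C\delta$. Substitution into Eq. 2 shows that

$$V'=V'_\delta+K\chi+e^{\bar\lambda t}\int_t^3\hat K(\sigma)X(\sigma,y)^2\,d\sigma,\qquad \hat K(\sigma)=e^{-\bar\lambda\sigma}K(\sigma).$$

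Thus $u_\chi=\dot K/\bar\lambda$. By symmetry we may take $x\ge0$. Eq. 7 then gives

$$e^{-\bar\lambda t}u_xX_y=\int_t^3e^{-\bar\lambda\sigma}X_y\frac{dG}{d\sigma}\,d\sigma+\int_t^3\hat K\,\partial_y(X^2)\,d\sigma, \tag{8}$$

where $G$ denotes the $x$-component of the value-gradient.

*Choice of $K$.* Let $B(a)=-\frac12\log(1-a^2)$. Then $dB=a\,d(\operatorname{artanh}a)$, and $0\le B(a)\le a$ on $[0,\frac12]$. Define

$$\nu(s)=\frac14-\frac1{(3-s)^2},\qquad I(s)=-\frac12\int_s^1e^{-\bar\lambda\sigma}\log(1-\nu(\sigma))\,d\sigma.$$

We have $\nu(s(y))=v(y)^2$. On $[-1,2]$, the only zero of $\nu$ is a simple one at $s=1$, where $I$ also vanishes. So $-I/\nu$ is smooth.

Multiply $-I/\nu$ by a fixed cutoff that equals 1 on $[-1,1]$ and vanishes beyond $3/2$. Call the result $Q$, and take $\hat K=-\frac12Q'''$. Then $K$ and $\dot K$ are bounded uniformly for $\bar\lambda\le1$, so $|u_\chi|\le C/\bar\lambda$.

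Taylor's formula gives $\int_s^3\hat K(\sigma)(\sigma-s)^2d\sigma=Q(s)$. Write $s=s(y)$ and $X^0(\sigma,y)=v(y)(\sigma-s)$. For $y\le\sqrt3$ we have $-1\le s\le1$, and so $\int_s^3\hat K\,(X^0)^2d\sigma=-I(s)$. Differentiating in $y$ gives

$$\int_s^3\hat K\,\partial_y\big((X^0)^2\big)\,d\sigma=e^{-\bar\lambda s}B(v)\,s'. \tag{9}$$

It remains to show that the right side of Eq. 8 is $O(X_y(t,y))$ on $S$.

*Inside the strip.* Let $a=vm'(t-s)$ be the current speed. The derivative $dG/d\sigma$ is supported on $[s,s+\delta]$. On that interval $X_y=-s'vm'+O(\delta)$. So the first integral of Eq. 8 equals

$$-e^{-\bar\lambda s}s'\,\big(B(v)-B(a)\big)+O(\delta).$$

We have $X=X^0$ after time $s+\delta$, and $X=O(\delta)$ before it. So the second integral equals the quantity in Eq. 9, up to $O(\delta)$.

The sum is $e^{-\bar\lambda s}s'B(a)+O(\delta)$. This is $O(X_y)$, because $X_y\ge|s'|a+\delta/32$ by Eq. 6.

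*Outside the strip.* The first integral vanishes. If $y\le\sqrt3$, the second equals

$$e^{-\bar\lambda s}B(v)s'-\int_s^t2\hat KX^0X^0_y\,d\sigma.$$

Both terms are $O(X_y(t,y))$, because $v|s'|\le X^0_y(\sigma,y)\le X_y(t,y)$ for $s\le\sigma\le t$. If $y>\sqrt3$, then $X_y\ge4v^2\ge\frac34$, and the integral is bounded on $S$.

Hence $|u_x|\le C$, and $E_\infty\le C/\bar\lambda$. For the upper bound on the infimum, take $\delta$ proportional to $\varepsilon$ and use the better of this $V$ and $V_\delta$ itself. The lower bound is Theorem 5(b). ∎

## 4. Consequences for Learning

### 4.1 Comparison with Value-Learning

No such obstruction affects the values.

**Proposition 8** *For every problem of Section 1.1, there are smooth value functions along which $\rho\to0$ and $\|V'-V\|_{L^p(S)}\to0$, for every $p<\infty$ and $\bar\lambda\ge0$.*

The proof is in Appendix B. So, although the equations $V=V'$ and $G=G'$ differ only by a constant of integration, their approximate versions are not equivalent. For the simplest dynamics and $p>n$, ties account for the whole difference.

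**Corollary 9** *Let $f(z,a)=a$, $p>n$ and $\bar\lambda\ge0$. Then $\inf_VE_p=0$ on every region $S$ if and only if the problem has no tie. In that case $V^*$ is smooth and has $E_p=0$.*

The proof is in Appendix A. For $n=1$, this covers the mean-square error with any amount of bootstrapping.

### 4.2 Ideal Approximators and Residual Gradients

**Corollary 10** *Let $S$ enclose a tie of order 1, and let $\bar\lambda=0$.*

*(a) If each iteration replaces a smooth $V_i$ by its exact target $V_{i+1}=V'_i$, then $\|G_{i+1}-G_i\|_{L^1(S)}\ge c$ for every $i$.*

*(b) Any method that starts from $V_0$, keeps $V$ smooth and never increases $E_2$ has $\rho\ge c/E_2(V_0)^2$ at every iteration.*

These are Theorem 5(a) with $p=1$ and $p=2$. ∎

Part (a) says that the value-gradients fail to converge in $L^1$ even with an ideal function approximator. Part (b) applies to residual-gradient descent on $E_2^2$. Fairbank (2008, Section 2.3) traces the weakness of residual gradients to spurious local minima. For this state-averaged error, even global minimisation leaves the regret bounded away from zero.

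### 4.3 Variance of the Convergent Weight Update

Fairbank's convergent update (his Eq. 25) is a learning rate times $\partial R^\pi/\partial\vec w$. It does not try to reduce $E_2$, so Corollary 10 does not obstruct it. The valley appears in its variance instead.

Give the approximator an adjustable input offset $\beta$, so that it computes $V(t,x+\beta)$.

**Corollary 11** *Let $f=a$ and $r_1=0$, and let $S$ enclose a tie of order 1. Let $Z=\partial R^\pi/\partial\beta$, evaluated at $\beta=0$, for one episode started uniformly in $S$. Then every smooth value function satisfies*

$$\mathbb E|Z-\mathbb EZ|^2\ge c/\rho-C.$$

Proof: In the variable $x+\beta$, the offset shifts only the start point and the arguments of the rewards. Hence

$$Z=\nabla R^\pi-\int_t^T\nabla r_0\,ds-\nabla\varphi(x_T)=\nabla R^\pi+O(1).$$

The mean of $\nabla R^\pi$ is bounded, by the divergence theorem and the boundedness of $R^\pi$.

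Along any segment of Eq. 4, with action $a$, we have $dR^\pi/ds=(a-\pi)\cdot\nabla R^\pi-r(\pi)$. So Eq. 5 holds with $F=|\nabla R^\pi|$. If $\rho\le\varepsilon_0$, Lemma 4 gives $\|\nabla R^\pi\|_{L^2(S)}^2\ge c/\rho$, and the claim follows. For larger $\rho$, it holds by the choice of $C$. ∎

## 5. Conclusions

The results, for the continuous-time problems of Section 1.1, are as follows.

- One tie of order 1 makes the unbootstrapped VGL objective unattainable over a region, even approximately. The mean-square error is at least a constant divided by the regret, and the Escape Problem attains this rate.
- The VL objective can be approached in every finite $L^p$ norm while the regret tends to zero.
- Bootstrapping can prevent the divergence, but for $p>n$ it cannot remove the error. In the example of Theorem 7, the least error is determined up to constants for $p>2$ and $0\le\bar\lambda\le1$.

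These results do not conflict with Fairbank's single-trajectory optimality theorem or his gradient-ascent identity. Nor do they say that VGL fails to find good policies.

We make no claim for errors weighted only by the time that greedy trajectories spend in each state, for degenerate weighting matrices, or for discrete-time greedy policies that are allowed to jump. For $\bar\lambda>0$, $n\ge2$ and $p\le n$, we have not proved a lower bound.

## Appendix A. Optimal Trajectories

The facts used here belong to the classical theory of semiconcave value functions (Cannarsa and Sinestrari, 2004). We include proofs for our bounded-action model.

**Proof of Lemma 1.** After rescaling time to $[0,1]$, the state $z$ enters the differential equation as a smooth parameter, and the actions range over a compact set. This gives the bounds in (i). A supremum of functions with locally uniform $C^2$ bounds is locally Lipschitz and semiconvex.

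For (ii), write $J=J_0-(T-t)\int_0^1L(\mathbf a)$. The controls form a weakly compact subset of $L^2$. The state equation and its linearisation are affine in $\mathbf a$. So, by the Arzelà–Ascoli theorem and uniqueness of solutions, their solutions converge uniformly when $z_i\to z$ and $\mathbf a_i\rightharpoonup\mathbf a$. Hence $J_0$ and $\nabla_zJ_0$ converge.

The functional $\int L$ is weakly lower semicontinuous. So weak limits of the near-optimal controls in (ii) are optimal, which also proves existence. Along such a sequence $J(z_i,\mathbf a_i)\to V^*(z)=J(z,\mathbf a)$, and therefore $\int L(\mathbf a_i)\to\int L(\mathbf a)$. Thus $\nabla_zJ=\nabla_zJ_0+(\int L,0)$ converges.

For (iii), Pontryagin's principle with a free endpoint says that the action is almost everywhere $\hat a(z_s,\psi_s)$. Here $\psi_s$ solves the adjoint equation with $\psi_T=\nabla\varphi(x_T)$, and $\psi_t=\nabla_xJ$. This gives Hamilton's equations, and a smooth representative of the control, which is the one we always use.

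The action is interior, and $\partial_a(r+\psi\cdot f)=0$ along it. So the change of control caused by rescaling time has no first-order effect on $J$. It follows that $\partial_tJ=-r-\psi\cdot f=-H$. ∎

**Proof of Corollary 9.** When $f=a$, the first action determines the costate, and hence the whole optimal trajectory.

*Suppose there is a tie $(t_0,x_0)$.* We claim that there is a tie at every time $0<t<t_0$. Otherwise the optimal trajectory from $(t,x)$ is unique for every $x$, and it depends continuously on $x$ by Lemma 1. Its position at time $t_0$ differs from $x$ by a bounded amount. So by Brouwer's theorem one such trajectory reaches $x_0$. It then has two optimal continuations, contradicting uniqueness.

There are thus uncountably many ties. Only countably many have order $n+1$. Indeed, locally $V^*+M|z|^2$ is convex for some $M$, and at such a tie its subdifferential has nonempty interior. These interiors are disjoint at distinct points.

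So some tie has order $k\le n<p$. Theorem 5(b) gives $\inf_VE_p>0$ on any region enclosing it.

*Suppose there is no tie.* Then each $\Gamma(z)$ is a single point. By Lemma 1, $V^*$ is $C^1$ for $0<t<T$ and solves $\partial_tV^*+H(z,\nabla V^*)=0$. Hence every integral curve of the continuous field $\hat a(z,\nabla V^*)$ is optimal.

By Peano's theorem, each $(t,x)$ is reached by such a curve starting at time $t/2$. Its actions lie in a compact subset of the interior of $A$, locally uniformly in $(t,x)$. Adding $\pm2h/t$ to those actions leads to $x\pm h$. Optimality of the original curve then gives, for small $h$,

$$V^*(t,x+h)+V^*(t,x-h)-2V^*(t,x)\le C|h|^2.$$

So $V^*$ is both semiconcave and semiconvex in $x$. Its gradient is therefore Lipschitz in $x$, locally uniformly on $(0,T]\times\mathbb R^n$.

The optimal flow from time $t$ to time $T$ is consequently a locally bi-Lipschitz bijection. Its inverse is smooth, being obtained by solving Hamilton's equations backwards from $(y,\nabla\varphi(y))$. A smooth bijection with a locally Lipschitz inverse is a diffeomorphism. Hence $V^*$ is smooth. Taking $V=V^*$ gives $V'=V$. ∎

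## Appendix B. Attainability of the Value-Learning Objective

We prove Proposition 8 by the mollification argument of Kunisch and Vásquez-Varas (2023, Theorem 5.3).

The function $V^*$ is also defined at negative times. Let $V$ be its mollification at scale $\delta$, with a kernel that uses only earlier times. On bounded sets, $V\to V^*$ uniformly, $\nabla_zV$ is bounded and converges almost everywhere, and $\nabla^2V\succeq-CI$.

Wherever $V^*$ is differentiable, its gradient lies in $\Gamma$. So the residual $\Delta=\partial_tV+H(z,\nabla V)$ is locally bounded and tends to zero almost everywhere.

The greedy velocity is $H_\psi(z,\nabla V)$. Since $H_{\psi\psi}\succeq0$, its divergence satisfies

$$\operatorname{tr}H_{x\psi}+\operatorname{tr}(H_{\psi\psi}\nabla^2V)\ge-C.$$

The greedy flow therefore has Jacobian bounded below, independently of $\delta$. By Eq. 2,

$$(V'-V)(z)=\int_t^Te^{-\bar\lambda(s-t)}\Delta(z_s)\,ds+e^{-\bar\lambda(T-t)}\big(\varphi(x_T)-V(z_T)\big).$$

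Changing variables along the flow shows that this tends to zero in $L^1(S)$. It is bounded, so it also tends to zero in every finite $L^p$.

Taking $\bar\lambda=0$ gives $R^\pi-V\to0$ in $L^1(S)$. Since $V\to V^*$, it follows that $\rho\to0$. ∎
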